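# Duality types of convex cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shapiro and Nemirovski showed that every nonpolyhedral closed convex cone in $\mathbb R^n$ admits an infinite duality gap with one of the two problems feasible, while some such cones admit no finite gap. The same question can be asked about the other ways in which linear programming duality fails. Feasibility, weak infeasibility, boundedness, attainment and the gap divide primal-dual pairs into twenty states, and we call the set of states that occur over a cone its duality type. We show that for every $n\ge4$ the proper cones in $\mathbb R^n$ have exactly 54 duality types, and we list them. In $\mathbb R^3$ there are two. Eight pathological states occur over every nonpolyhedral proper cone. The other eight can all be avoided at once, though for $n\ge 4$ not by a nonpolyhedral semialgebraic cone. The remaining 53 types are realized by semialgebraic cones in $\mathbb R^4$. In particular, a cone without finite gaps may admit a feasible primal-dual pair in which neither problem is solvable. This answers a question of Lourenço.

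**Key words:** linear conic problems, duality gap, attainment, weak infeasibility, polyhedral cones.

## 1 Introduction

Let $K\subset\mathbb R^n$, $n\ge3$, be a *proper* cone (closed, convex, pointed and with nonempty interior), and let $K^*$ be its dual cone. We study the pair of problems

$$(P)\qquad \operatorname{Min}_x\ \langle c,x\rangle\ \text{ subject to }\ Ax+b=0,\ x\in K,$$

$$(D)\qquad \operatorname{Max}_y\ \langle b,y\rangle\ \text{ subject to }\ A^*y+c\in K^*,$$

where the linear mapping $A$ is onto. Shapiro and Nemirovski [12] considered two properties of the cone $K$, each required for all data $A,b,c$:

**(A)** The optimal values agree whenever at least one of the problems is feasible.

**(B)** The optimal values agree whenever both problems are feasible.

They proved that (A) forces $K$ to be polyhedral. They also proved that (B) holds for some nonpolyhedral cones, including all cones in $\mathbb R^3$, and that it can fail in $\mathbb R^4$.

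Each of these properties forbids certain outcomes for the pair $(P),(D)$. To list the outcomes, give each problem one of five *statuses*:

- $\mathsf S$: it has an optimal solution;
- $\mathsf N$: its value is finite and not attained;
- $\mathsf U$: it is feasible and unbounded;
- $\mathsf W$: it is weakly infeasible, i.e., its affine space misses its cone but is at distance zero from it;
- $\mathsf I$: it is strongly infeasible, i.e., this distance is positive.

The *state* of the pair is the status of $(P)$ followed by that of $(D)$. When both are feasible, a superscript $0$ or $+$ records whether the gap is zero or positive. A problem is infeasible if the other one is unbounded, and it cannot be strongly infeasible if the other one has a finite value. This leaves twenty states, namely $\mathsf{WW}$ and the members of

$$\begin{aligned}
\mathcal S_0&:=\{\mathsf{SS}^0,\mathsf{UI},\mathsf{IU},\mathsf{II}\},\\
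\mathcal S_1&:=\{\mathsf{SN}^0,\mathsf{NS}^0,\mathsf{SW},\mathsf{WS},\mathsf{UW},\mathsf{WU},\mathsf{IW},\mathsf{WI}\},\\
\mathcal S_2&:=\{\mathsf{SS}^+,\mathsf{SN}^+,\mathsf{NS}^+,\mathsf{NN}^+,\mathsf{NN}^0,\mathsf{NW},\mathsf{WN}\}.
\end{aligned}$$

The *duality type* of $K$ is the set of states that occur as $A,b,c$ vary. The results of [12] lead to the following problem.

- Which sets of states are duality types of proper cones?

We solve this problem in every dimension $n\ge3$. Call $\Lambda\subset\mathcal S_2$ *admissible* if it contains $\mathsf{NW}$ whenever it contains $\mathsf{NS}^+$ or $\mathsf{NN}^+$, and contains $\mathsf{WN}$ whenever it contains $\mathsf{SN}^+$ or $\mathsf{NN}^+$. There are $4(1+2+2+8)=52$ admissible sets. We show (Proposition 5) that for each $n\ge4$ the duality types are exactly the 54 sets

$$\mathcal S_0,\qquad \mathcal S_0\cup\mathcal S_1,\qquad \mathcal S_0\cup\mathcal S_1\cup\{\mathsf{WW}\}\cup\Lambda\quad(\Lambda\text{ admissible}).\tag{1}$$

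This determines how far the polyhedrality theorem of [12] can be strengthened by forbidding states. Excluding any one state of $\mathcal S_1$ forces $K$ to be polyhedral, and excluding all of $\mathcal S_2\cup\{\mathsf{WW}\}$ does not. For semialgebraic cones with $n\ge4$, however, excluding $\mathsf{WW}$ alone suffices (Proposition 4). Property (B) holds for ten of the types.

Classifications of primal-dual pairs go back to Duffin [4] and to Ben-Israel, Charnes and Kortanek [1]; see also Luo, Sturm and Zhang [8]. These works describe what can happen over *some* cone, whereas we ask which states can occur or be absent together over *one* cone. The underlying question of closedness of linear images was studied by Mirkil [9] and Pataki [10]. Zălinescu [13] showed that polyhedrality of all nontrivial faces is neither necessary nor sufficient for (B). Lourenço [6, Section 6] asked whether (B) implies that one of two feasible problems is always solvable. By (1) it does not (Example 1).

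## 2 Preliminary results

All cones contain the origin. For a convex set $C$ and $x\in C$, we write $\mathcal R_C(x):=\mathbb R_+(C-x)$ for the radial cone, $N_C(x)$ for the outer normal cone, and $\sigma_C$ for the support function. For a convex cone, $\mathcal R_K(x)=K+\mathbb Rx$. The *cone over* $C$ is the cone generated by $\{1\}\times C$.

We need a symmetric form of $(P),(D)$ that allows nonclosed cones. A *pair* $(\mathcal P,\mathcal Q)$ consists of two convex cones in a Euclidean space such that $\langle p',q'\rangle\ge0$ on $\mathcal P\times\mathcal Q$. An *instance* $(p,q,M)$ consists of two vectors and a linear subspace. Its primal and dual problems are

$$\operatorname{Min}\{\langle q,p'\rangle:\ p'\in\mathcal P\cap(p+M)\},\qquad \operatorname{Min}\{\langle p,q'\rangle:\ q'\in\mathcal Q\cap(q+M^\perp)\}.\tag{2}$$

If both are feasible, the gap is the infimum of $\langle p',q'\rangle=\langle q,p'\rangle+\langle p,q'\rangle-\langle p,q\rangle$ over feasible $p',q'$. The primal status is $\mathsf I$ if $\langle p,v\rangle<0$ for some $v\in\mathcal Q\cap M^\perp$. It is $\mathsf W$ if the problem is infeasible and there is no such $v$. The dual statuses are defined symmetrically.

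For the pair $(K,K^*)$, the choice $Ap+b=0$, $q=c$, $M=\ker A$ recovers the definitions of Section 1, because $\operatorname{cl}(K+M)=(K^*\cap M^\perp)^*$. Every instance arises in this way.

The state does not change if $p$ is moved along $M$, if $q$ is moved along $M^\perp$, or if either is multiplied by a positive number. The set of states of a pair does not change if an invertible linear map is applied to $\mathcal P$ and its inverse adjoint to $\mathcal Q$. Whether a state belongs to $\mathcal S_2$ depends only on the two optimal values and on their attainment. We also use the following facts.

**(i)** If the state is in $\mathcal S_2$, then $p\notin M$ and $q\notin M^\perp$. Indeed, if $p\in M$, then $0$ is primal feasible, the primal status is $\mathsf S$ or $\mathsf U$, and there is no finite positive gap. The other case is symmetric.

**(ii)** For $(K,K^*)$, if the primal optimal set is nonempty and bounded, then the dual is feasible and the gap is zero.

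**(iii)** For $(R,R^*)$, where $R$ is a convex cone, if $p+M$ meets $\operatorname{int}R$, then either the primal status is $\mathsf U$, or the dual status is $\mathsf S$ and the gap is zero.

Facts (ii) and (iii) are standard (see [12, Section 3]). In (iii), replacing $R$ by its closure does not change the primal value.

The next lemma is a form of facial reduction [2] applied to both problems, in the spirit of [7].

**Lemma 1** *Let the space be an orthogonal sum $L_1\oplus E\oplus L_2$, and let $\pi$ be the orthogonal projection onto $E$. Suppose that an instance $(p,q,M)$ of $(\mathcal P,\mathcal Q)$ satisfies $L_1\subset M\cap q^\perp$ and $L_2\subset M^\perp\cap p^\perp$. Then it has the same state as the instance $(\pi p,\pi q,M\cap E)$ of the reduced pair*

$$\big((\mathcal P+L_1)\cap E,\ (\mathcal Q+L_2)\cap E\big)$$

*in $E$. Every state of the reduced pair is a state of $(\mathcal P,\mathcal Q)$.*

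**Proof.** We have $p+M\subset L_1\oplus E$ and $q+M^\perp\subset E\oplus L_2$, and $\pi$ preserves scalar products between these two subspaces. It maps the two feasible sets, and the cones $\mathcal P\cap M$ and $\mathcal Q\cap M^\perp$, onto their counterparts for the reduced instance. So the states agree. Any instance $(p,q,M')$ in $E$ comes from $(p,q,L_1\oplus M')$. ∎

By [12, Proposition 2], a closed convex cone is polyhedral if and only if all its radial cones are closed. The following is an easy consequence.

**Proposition 1** *A polyhedral proper cone has type $\mathcal S_0$. The type of a nonpolyhedral proper cone contains $\mathcal S_0\cup\mathcal S_1$.*

**Proof.** For any proper cone, $p=q=0$ gives $\mathsf{SS}^0$. Taking $M=\mathbb R^n$ and $q\notin K^*$ gives $\mathsf{UI}$, and $\mathsf{IU}$ is symmetric. If $d\in K$ and $s\in K^*$ are nonzero and orthogonal, then $(-s,-d,\mathbb Rd)$ has state $\mathsf{II}$. Linear programming duality permits no other states for polyhedral $K$.

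If $K$ is not polyhedral, choose $d\in K$ and $p\in\operatorname{cl}\mathcal R_K(d)\setminus\mathcal R_K(d)$. Then $d$ is a nonzero boundary point. For $M=\mathbb Rd$ the primal status is $\mathsf W$. The dual status is $\mathsf S$ for $q=0$ and $\mathsf I$ for $q=-d$. For $q=d$ the dual is strictly feasible, so its status is $\mathsf U$ by (iii).

Now let $x_0\in\operatorname{int}K$. Then $p+\tau x_0\in\mathcal R_K(d)$ exactly when $\tau>0$. Take $M=\operatorname{span}\{d,x_0\}$, and take $q$ with $\langle q,d\rangle=0$ and $\langle q,x_0\rangle=1$. The primal problem is strictly feasible and has status $\mathsf N$, so the state is $\mathsf{NS}^0$ by (iii). The same arguments for $K^*$ give the other four states. ∎

Fixing the objective at a level inside a gap, or at an unattained optimal value, is a standard way to produce a weakly infeasible system. We do this for both problems at once.

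**Proposition 2** *The states of a proper cone that lie in $\mathcal S_2$ form an admissible set. If this set is nonempty, then the cone also has the state $\mathsf{WW}$.*

**Proof.** Let $(p,q,M)$ have a state in $\mathcal S_2$. By symmetry we may assume that the primal value is finite. By (i) we may take $p\in M^\perp$ and $q\in M$ to be unit vectors. Apply Lemma 1 with $L_1=M\cap q^\perp$ and $L_2=M^\perp\cap p^\perp$. This gives a pair $(\mathcal P,\mathcal Q)$ in the plane with orthonormal basis $p,q$. Put

$$u_\lambda:=p+\lambda q,\quad v_\lambda:=q-\lambda p,\quad \rho:=\inf\{\lambda:u_\lambda\in\mathcal P\},\quad \delta:=\sup\{\lambda:v_\lambda\in\mathcal Q\}.$$

Then $\rho$ and $-\delta$ are the optimal values in (2), and $\langle u_\lambda,v_\mu\rangle=\lambda-\mu$.

We have $u_\rho\in\operatorname{cl}\mathcal P\subset\mathcal Q^*$. We also have $v_\rho\in\mathcal P^*$. To see this, let $w\in\mathcal P$ and $\kappa>|\langle w,p\rangle|$. If $u_\beta\in\mathcal P$, then $w+\kappa u_\beta$ is a positive multiple of a primal feasible point, so $\langle w+\kappa u_\beta,v_\rho\rangle\ge0$. Letting $\beta\to\rho$ gives $\langle w,v_\rho\rangle\ge0$. If the dual is feasible, then symmetrically $v_\delta\in\mathcal P^*$ and $u_\delta\in\mathcal Q^*$.

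Set $\lambda:=(\rho+\delta)/2$ if the gap is finite and positive, and $\lambda:=\rho$ in the states $\mathsf{NN}^0$ and $\mathsf{NW}$. In all cases the orthogonal vectors $u:=u_\lambda$ and $v:=v_\lambda$ satisfy

$$u\in\mathcal Q^*\setminus\mathcal P,\qquad v\in\mathcal P^*\setminus\mathcal Q.$$

Consider the instance $(-v,-u,\mathbb Ru)$. Its primal problem is infeasible because $v\in\mathcal P^*$, and its primal status is not $\mathsf I$ because $v\notin\mathcal Q$. The dual is symmetric, so the state is $\mathsf{WW}$.

Finally, suppose that the original state is $\mathsf{NS}^+$ or $\mathsf{NN}^+$, and consider $(v,-u,\mathbb Ru)$. The dual status is still $\mathsf W$. For $\beta>\lambda$ the ray through $u_\beta$ meets the line $v+\mathbb Ru$ at a point $w_\beta$, which depends continuously on $\beta$. Thus $w_\rho$ is a limit of feasible points and is not itself feasible. No feasible point lies beyond $w_\rho$ in the direction $u$, since $v_\rho\in\mathcal P^*$, $\langle w_\rho,v_\rho\rangle=0$ and $\langle u,v_\rho\rangle<0$. Hence the state is $\mathsf{NW}$. ∎

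## 3 Discussion of the state WW

The state $\mathsf{WW}$ occurs exactly when there is a subspace $M$ for which neither $K+M$ nor $K^*+M^\perp$ is closed. For $n=3$ this is impossible, because $M$ or $M^\perp$ has codimension at most one. By Proposition 2, no state of $\mathcal S_2$ occurs in $\mathbb R^3$ either. For proper cones this extends [12, Proposition 4]. In higher dimensions such behavior is still possible.

**Proposition 3** *For every $n\ge3$ there is a proper cone $T_n\subset\mathbb R^n$ of type $\mathcal S_0\cup\mathcal S_1$.*

**Proof.** Let $\varphi$ vanish on $[-1,0]$, and on $(0,1]$ let it interpolate $a^2$ linearly between the points $a=1/j$, $j=1,2,\dots$. Let $T=T_n$ be the cone over

$$\Big\{(a,y)\in[-1,1]\times\mathbb R^{n-2}_+:\ \varphi(a)\le\textstyle\sum_i y_i\le2\Big\}.$$

(The passage from $n=3$ to larger $n$ is analogous to the wedge construction for polytopes [5].) Write points as $(t,a,y)$, and put

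$$u:=(1,0,0),\qquad e:=(0,1,0),\qquad H:=\{(t,a,y):y\ge0\}.$$

The function $\varphi$ has finitely many pieces near any $a\ne0$, and its constraint is inactive when $a=0$ and $y\ne0$. Therefore $T$ is locally polyhedral at every point outside $\mathbb R_+u$. Since $0<\varphi(a)=o(a)$ as $a\downarrow0$, we have

$$\mathcal R_T(u)=H\setminus\{(t,a,0):a>0\},\qquad T^*\cap u^\perp=H^*.\tag{3}$$

In particular, $T$ is not polyhedral. By Propositions 1 and 2 it suffices to exclude $\mathsf{WW}$.

Let $M$ be a subspace. If $T\cap M=\{0\}$, then $T+M$ is closed [11, Section 9]. If $T\cap M$ contains a point $d\notin\mathbb R_+u$, then $T+M=\mathcal R_T(d)+M$ is polyhedral.

There remains the case $T\cap M=\mathbb R_+u$. If $e\in M$, then $T+M=H+M$ is polyhedral. If $e\notin M$, then (3) gives $H\cap M=\mathcal R_T(u)\cap M=\mathbb Ru$. As $H$ is polyhedral, it follows that $H^*+M^\perp=u^\perp$. Consequently $T^*+M^\perp$ is the closed half-space $\{z:\langle u,z\rangle\ge0\}$. ∎

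The cone $T_n$ has infinitely many facets. For $n\ge4$ it has no semialgebraic substitute.

**Proposition 4** *Every nonpolyhedral semialgebraic proper cone $K\subset\mathbb R^n$, $n\ge4$, has the state $\mathsf{WW}$.*

**Proof.** Suppose that it does not. We use three facts from [3]: an infinite semialgebraic set contains a regular semialgebraic $C^2$ arc; a semialgebraic family of nonempty sets has a semialgebraic selection; and a semialgebraic function of one variable is piecewise $C^1$.

By Straszewicz's theorem [11, Theorem 18.6], a compact base of $K$ has infinitely many exposed points. So they contain such an arc $d(\tau)$, with $\tau$ in an open interval. The arc is not straight. After shrinking the interval, $d,d',d''$ are therefore linearly independent. Put $G:=K^*\cap d(\tau)^\perp$. Every $g\in G$ is orthogonal to $d'(\tau)$, since $\tau$ minimizes $\langle g,d(\cdot)\rangle$.

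For nonzero $s\in G$, put $F:=K\cap s^\perp$ and apply Lemma 1 with $L_1=\mathbb Rd$ and $L_2=\mathbb Rs$. The reduced pair in $E=\{d,s\}^\perp$ is $(\mathcal P,\mathcal Q)=(\pi F,\pi G)$. The vector $u:=\pi d'\in d'+\mathbb Rd$ is nonzero and orthogonal to $\mathcal Q$. We claim that

$$F=\mathbb R_+d\quad\Longrightarrow\quad \operatorname{span}G=\{d,d'\}^\perp\ \text{ and }\ s\in\operatorname{ri}G.\tag{4}$$

Indeed, in this case $\mathcal P=\{0\}$. If $\mathcal Q\ne E\cap u^\perp$, there is a nonzero $p\in E\cap u^\perp$ that is nonnegative on $\mathcal Q$. Then $(p,u,\mathbb Ru)$ has state $\mathsf{WW}$. Hence $\mathcal Q=E\cap u^\perp$, that is, $\mathcal R_G(s)=\{d,d'\}^\perp$. This proves (4).

Some $s_0\in G$ exposes $\mathbb R_+d$. By (4), $G$ has dimension $n-2\ge2$ and is not orthogonal to $d''$. Being pointed, $G$ is generated by its relative boundary. We can therefore select $s(\tau)$ in that boundary with $\langle s,d''\rangle\ne0$, and we may assume that $s(\cdot)$ is $C^1$.

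Differentiating $\langle s,d'\rangle=0$ gives $\langle s',d'\rangle\ne0$. On the other hand, $s'(\tau)$ is orthogonal to $F$, because $\tau$ minimizes $\langle s(\cdot),x\rangle$ for each $x\in F$. Thus $d'\notin\operatorname{span}F$, and so $u\notin\operatorname{span}\mathcal P$.

By (4) there is $x\in F\setminus\mathbb R_+d$. Put $p:=\pi x$ and $q:=\pi s_0$, so that $\langle p,q\rangle=\langle x,s_0\rangle>0$. In the instance $(p,q,\mathbb R(p-u))$, the only primal feasible point is $p$. The point $q$ is dual feasible, and every dual feasible $q'$ satisfies

$$\langle p,q'\rangle=\langle p-u,q'\rangle=\langle p-u,q\rangle=\langle p,q\rangle>0.$$

The state is $\mathsf{SS}^+$. Proposition 2 now gives $\mathsf{WW}$, a contradiction. ∎

## 4 Discussion of the remaining states

We now show that Propositions 1 and 2 contain all the restrictions when $n\ge4$.

**Proposition 5** *For every $n\ge4$, the duality types of proper cones in $\mathbb R^n$ are exactly the 54 sets (1). For $n=3$ they are $\mathcal S_0$ and $\mathcal S_0\cup\mathcal S_1$. Semialgebraic proper cones of dimension at least four have exactly the 53 types other than $\mathcal S_0\cup\mathcal S_1$, and semialgebraic cones in $\mathbb R^4$ realize all 53.*

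The proof uses three lemmas. The first locates the states of $\mathcal S_2$ at points of a base of the cone. The second joins several convex sets without creating new states in $\mathcal S_2$. The third supplies one set for each state.

Write $\Lambda(\mathcal P,\mathcal Q)$ for the set of states of a pair that lie in $\mathcal S_2$. For a closed convex set $C$ with nonempty interior, put

$$\Lambda(C):=\bigcup_{x\in C}\Lambda\big(\mathcal R_C(x),\mathcal R_C(x)^*\big).$$

Call $x\in C$ *regular* if $\mathcal R_C(x)$ consists of the origin and the solutions of a finite system of homogeneous linear inequalities, strict or not. A point that is regular for two sets is regular for their intersection, since $\mathcal R_{C\cap C'}(x)=\mathcal R_C(x)\cap\mathcal R_{C'}(x)$. For a finite convex function $f$, let $X_f(\eta)$ denote the set of minimizers of $f-\langle\eta,\cdot\rangle$.

**Lemma 2** *(a) If $C$ is compact and $K$ is the cone over $C$, then $\Lambda(K,K^*)=\Lambda(C)$.*

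*(b) Regular points contribute nothing to $\Lambda(C)$.*

*(c) For a finite convex function $f$, the set $\Lambda(\operatorname{epi}f)$ is the union of the sets $\Lambda(\mathcal P,\mathcal Q)$ over the pairs*

$$\mathcal P=\mathcal R_{X_f(\eta)}(\xi),\qquad\mathcal Q=-\mathcal R_{\partial f(\xi)}(\eta),\qquad\text{where }\eta\in\partial f(\xi).\tag{5}$$

**Proof.** Let $R$ be a convex cone with nonempty interior, and let an instance of $(R,R^*)$ have a state in $\mathcal S_2$. By (iii), $p+M$ misses $\operatorname{int}R$. Separation gives a nonzero $s\in R^*\cap M^\perp$ with $\langle p,s\rangle\le0$. The primal status is not $\mathsf I$, so

$$R^*\cap M^\perp\cap p^\perp\ne\{0\}.\tag{6}$$

(a) Given an instance of $(K,K^*)$ with a state in $\mathcal S_2$, apply (6) with the two problems interchanged. We obtain a point $d=(1,x)\in K\cap M\cap q^\perp$. Lemma 1, with $L_1=\mathbb Rd$ and $L_2=\{0\}$, reduces the instance to the cone $\mathcal R_K(d)\cap d^\perp$ and its dual $K^*\cap d^\perp$. The former is linearly isomorphic to $\mathcal R_C(x)$. The reverse inclusion also follows from Lemma 1.

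(b) Let $R$ be the radial cone at a regular point. Its dual is polyhedral, so the dual status is never $\mathsf N$. In the remaining states of $\mathcal S_2$ the primal value is finite, and the origin is infeasible by (i). The primal feasible set is then dense in the polyhedron $\operatorname{cl}R\cap(p+M)$. Linear programming duality gives dual solvability and zero gap, which excludes these states too.

(c) At the point $(\xi,f(\xi))$, the dual of the radial cone is generated by the vectors $(-\eta,1)$ with $\eta\in\partial f(\xi)$. By (6), Lemma 1 applies with $L_1=\{0\}$ and $L_2=\mathbb R(-\eta,1)$ for some such $\eta$. Subtracting $\langle\eta,\cdot\rangle$ from $f$ is a linear change of coordinates that makes $L_2$ the vertical axis. The reduced pair is then (5). ∎

Call a closed convex set with nonempty interior a *model* if either it is the epigraph of a finite convex function and its nonregular points form a bounded set, or the origin is its only nonregular point.

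**Lemma 3** *For models $C_1,\dots,C_m\subset\mathbb R^{n-1}$ there is a compact convex set $C$ with nonempty interior such that $\Lambda(C)=\bigcup_i\Lambda(C_i)$. It can be chosen semialgebraic if all the $C_i$ are.*

**Proof.** Let $0<\varepsilon<1$. Each model has an invertible linear image whose nonregular points lie within distance $\varepsilon$ of the origin and which contains

$$Z:=\{(\xi,r)\in\mathbb R^{n-2}\times\mathbb R:\ \|\xi\|\le2,\ \varepsilon\le r\le3\}.$$

For an epigraph, first contract the variable $\xi$, and then contract $r$ sufficiently. A model of the second kind contains a full-dimensional simplex with vertex $0$, and this simplex can be mapped linearly onto one containing $Z$.

Fix distinct unit vectors $w_1,\dots,w_m$. Move the $i$th image rigidly, so that the origin goes to $w_i$ and the $r$-axis points in the direction $-w_i$. For small $\varepsilon$, the interior of the moved set contains $0$ and the closed $\varepsilon$-balls about all $w_j$ with $j\ne i$.

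Let $C$ be the intersection of the moved sets with the ball of radius $2$ about $0$. A nonregular point of one of these sets is interior to all the others, so it belongs to $C$ and keeps its radial cone. Every other point of $C$ is regular. Lemma 2(b) completes the proof. ∎

**Lemma 4** *Let $n\ge4$ and $\omega\in\mathcal S_2$. There is a model $C_\omega\subset\mathbb R^{n-1}$ such that $\omega\in\Lambda(C_\omega)$ and $\Lambda(C_\omega)$ lies in every admissible set containing $\omega$. It can be chosen semialgebraic if $\omega\ne\mathsf{NN}^0$ or if $n=4$.*

**Proof.** By (i), a pair $(\mathcal P,\{0\})$ can have only the state $\mathsf{NW}$ in $\mathcal S_2$, and it has none if $\mathcal P$ is polyhedral. The symmetric statement holds for $(\{0\},\mathcal Q)$.

For $\kappa>1$ put

$$\Omega_\kappa:=\{\xi\in\mathbb R^{n-2}:\ \|\xi\|+\|\xi\|^2\le\kappa\xi_1\}.$$

This is a strictly convex body whose boundary is smooth except at $0$. It generates the cone $\{0\}\cup\{\xi:\|\xi\|<\kappa\xi_1\}$.

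*Step 1: the six states other than $\mathsf{NN}^0$.* Let $O:=\{0\}$, $J:=[0,e_1]$ and $\Omega:=\Omega_{5/4}$, where $e_1,e_2,\dots$ is the standard basis. Nonzero vectors $p',q'$ in the cones generated by these sets satisfy

$$\langle p',q'\rangle\ge\tfrac7{25}\|p'\|\,\|q'\|>0.\tag{7}$$

Define

$$h_O(\xi):=\|\xi\|^2,\quad h_J(\xi):=(\|\xi\|+\|\xi-e_1\|-1)^2,\quad h_\Omega(\xi):=\max\{0,\|\xi\|+\|\xi\|^2-\tfrac54\xi_1\}^2.$$

Each $h_\Gamma$ is differentiable and convex, with zero set $\Gamma$. It is the square of a nonnegative convex function whose positive level sets contain no segments. Hence $h_\Gamma$ is affine only on segments contained in $\Gamma$.

Let $C_\omega$ be the epigraph of $f:=h_\Gamma+\sigma_{-\Delta}$, with $(\Gamma,\Delta)$ chosen as follows.

| $\omega$ | $\mathsf{SS}^+$ | $\mathsf{SN}^+$ | $\mathsf{NS}^+$ | $\mathsf{NN}^+$ | $\mathsf{NW}$ | $\mathsf{WN}$ |
|---|---|---|---|---|---|---|
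| $(\Gamma,\Delta)$ | $(J,J)$ | $(J,\Omega)$ | $(\Omega,J)$ | $(\Omega,\Omega)$ | $(\Omega,O)$ | $(O,\Omega)$ |

Near any $\xi\notin\Gamma$, the function $f$ is the maximum of at most two differentiable strictly convex functions. So all nonregular points lie over $\Gamma$, and $C_\omega$ is a semialgebraic model.

We have $\partial f(0)=-\Delta$ and $X_f(0)=\Gamma$. By (7), $\partial f(\xi)=\{0\}$ for nonzero $\xi\in\Gamma$, and $X_f(\eta)=\{0\}$ for nonzero $\eta\in-\Delta$. Thus the pairs (5) over $\Gamma$ are

$$(\mathcal R_\Gamma(\xi),\{0\}),\qquad(\{0\},\mathcal R_\Delta(-\eta)),\qquad(\mathbb R_+\Gamma,\mathbb R_+\Delta).$$

Pairs with a zero member contribute at most $\mathsf{NW}$ when $\Gamma=\Omega$ and $\mathsf{WN}$ when $\Delta=\Omega$. The pair $(\mathbb R_+\Omega,\{0\})$ does have the state $\mathsf{NW}$: minimize $\xi_2$ subject to $\xi_1=1$. With symmetry, this settles the last two columns.

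In the first four columns, consider an instance of $(\mathbb R_+\Gamma,\mathbb R_+\Delta)$ with $p\notin M$ and $q\notin M^\perp$. If $\Gamma=J$, the primal status is not $\mathsf N$. If $\Gamma=\Omega$, it is not $\mathsf S$, because the feasible set is open in $p+M$ and the objective is nonconstant there. The same holds for the dual. When both problems are feasible, the gap is positive by (7), since both affine spaces are at positive distance from $0$.

So the only possible states in $\mathcal S_2$ are $\omega$ and those that admissibility requires. The state $\omega$ occurs for $p=q=e_1$ and $M=\mathbb R(e_1+e_2)$.

*Step 2: the state $\mathsf{NN}^0$.* Let $T:=T_{n-1}$, with $u,e,H$ as in Proposition 3, and put

$$C_\omega:=\Big\{(t,a,y)\in T:\ t+ja-j^2\textstyle\sum_i y_i\le1/j,\ \ j=1,2,\dots\Big\}.$$

This set meets $\mathbb R_+u$ only at $0$. At any point of $T\setminus\mathbb R_+u$, either $\sum_i y_i>0$ or $a<0$. So the left-hand sides tend to $-\infty$ as $j\to\infty$, uniformly on a neighborhood of that point in $T$. It follows that $C_\omega$ is locally polyhedral away from $0$. Since the right-hand sides are positive, it also follows that its radial cone at $0$ is

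$$R:=T\setminus\{\lambda u:\lambda>0\}.$$

Thus $C_\omega$ is a model and $\Lambda(C_\omega)=\Lambda(R,T^*)$.

Let an instance of $(R,T^*)$ have a state in $\mathcal S_2$. By Proposition 3, the same instance of $(T,T^*)$ does not. The dual problems coincide, and by (i) the primal feasible sets differ in at most one point. They must therefore differ in exactly one point, and after rescaling we may assume that it is $p=u$.

If the primal problem over $R$ is feasible, the two primal values agree, so only attainment can differ. Then $u$ is the unique optimal solution over $T$. By (ii) the gap is zero, and so the state is $\mathsf{NN}^0$.

If it is infeasible, then $T\cap(u+M)=\{u\}$, whence $\mathcal R_T(u)\cap M=\{0\}$. By (3), $H\subset\mathcal R_T(u)\cup-\mathcal R_T(u)$, so $H\cap M=\{0\}$. Hence $H^*+M^\perp$ is the whole space, and $q+M^\perp$ meets $H^*=T^*\cap u^\perp$. The dual is then solvable while the primal is infeasible, which is impossible in $\mathcal S_2$.

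Finally, consider the instance $(u,-e,\mathbb Re)$. Over $T$ its unique optimal solution is $u$, so the gap is zero by (ii). Over $R$ the same value is not attained. A dual optimal solution $q'$ would be orthogonal to $u$, hence to $e$ by (3), whereas dual feasibility requires $\langle e,q'\rangle=-1$. So $\mathsf{NN}^0$ occurs.

*Step 3: a semialgebraic model for $\mathsf{NN}^0$ when $n=4$.* Now let $\Omega:=\Omega_{\sqrt2}\subset\mathbb R^2$. The cone $\mathbb R_+\Omega$ consists of the origin and the interior of the self-dual quadrant $Q:=\{|\xi_2|\le\xi_1\}$. For $\alpha,\beta\ge0$ define

$$\mu(\alpha,\beta):=\begin{cases}\alpha,&\beta\le\alpha,\\ (\alpha^2+\beta^2)/(2\beta),&\beta>\alpha.\end{cases}$$

This is the perspective of a shifted Huber function. It is convex, nondecreasing, and $C^1$ away from the origin. It is strictly increasing in $\beta$ for $\beta\ge\alpha$, and it satisfies $\max\{\alpha,\beta/2\}\le\mu\le\max\{\alpha,\beta\}$. With $k^*$ denoting the convex conjugate of $k$, put

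$$k:=\mu(\sigma_\Omega,\|\cdot\|^2),\qquad g:=k^*,\qquad f:=\mu(\sigma_{-\Omega},g),\qquad C_\omega:=\operatorname{epi}f.$$

These functions are finite, nonnegative, convex and semialgebraic, and $g$ grows superlinearly.

We first describe $g$. The function $k$ is differentiable away from $0$, and $\partial k(0)=\Omega$. Hence $g$ has zero set $\Omega$ and is affine only on segments contained in $\Omega$.

Moreover, $k$ is affine on no segment that meets the open set $\{\|\eta\|^2>\sigma_\Omega(\eta)\}$. At nonzero points outside this set, $k$ touches its minorant $\sigma_\Omega$, so $\nabla k=\nabla\sigma_\Omega\in\Omega$ there. Consequently $\partial g(\xi)=X_k(\xi)$ is a single point for $\xi\notin\Omega$. For $\xi\in\Omega$, the inequalities $k\ge\sigma_\Omega\ge\langle\xi,\cdot\rangle$ give

$$\partial g(\xi)=\{\eta\in N_\Omega(\xi):\ \|\eta\|^2\le\langle\xi,\eta\rangle\}.\tag{8}$$

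At nonzero boundary points of $\Omega$, this is a nondegenerate initial segment of the normal ray. At the other points of $\Omega$ it is $\{0\}$. In particular, $g(\xi)=o(\|\xi\|)$ as $\xi\to0$.

It follows that $\partial f(0)=-\Omega$ and that $f$ is differentiable outside $\Omega$. Since $\sigma_{-\Omega}$ vanishes on $Q$, we have $f=g/2$ near every nonzero point of $\Omega$. Also, $f$ is affine on no segment that meets $\{g>\sigma_{-\Omega}\}$. The complement of this set is compact, so $C_\omega$ is a model.

Suppose that $X_f(\eta)$ contains a segment. If the segment lies in $\Omega$, it meets $\operatorname{int}\Omega$, and $\eta=0$. Otherwise it contains a point $\xi\notin\Omega$ at which $f$ touches $\sigma_{-\Omega}$, and then $\eta=\nabla\sigma_{-\Omega}(\xi)\in-\Omega$. So $X_f(\eta)$ has at most one point for $\eta\notin-\Omega$. For $\eta\in-\Omega$ we have, as in (8),

$$X_f(\eta)=\{\xi\in N_{-\Omega}(\eta):\ g(\xi)\le\langle\xi,\eta\rangle\}.\tag{9}$$

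This set is $\Omega$ for $\eta=0$ and $\{0\}$ for interior $\eta$. For the other $\eta$ it is a nondegenerate initial segment of the normal ray.

We can now list the pairs (5). If $\xi\ne0$ and $\eta\ne0$, then $\partial f(\xi)$ and $X_f(\eta)$ are points or segments. They are not both segments: if the first is, then $\xi\in\Omega$ and (8) gives $\langle\xi,\eta\rangle>0$, so $\eta\notin-\Omega$. Such pairs are polyhedral with a zero member and contribute nothing.

If $\xi=0$ or $\eta=0$, then (8) and (9) show that $\operatorname{cl}\mathcal P$ and $\operatorname{cl}\mathcal Q$ are dual to each other. By (i), we need only consider instances in which $p+M$ and $q+M^\perp$ are lines missing the origin. If such a line meets the closure of a planar convex cone, then it meets the relative interior of the cone. Both problems therefore have the same values as the corresponding dual pair of linear programs. This leaves only $\mathsf{NN}^0$ in $\mathcal S_2$.

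For $\xi=\eta=0$, a rotation turns both cones into the open positive quadrant with the origin added. The instance $p=(1,1)$, $q=(2,1)$, $M=\mathbb R(1,-1)$ then has state $\mathsf{NN}^0$. ∎

**Proof of Proposition 5.** By Propositions 1 and 2, every type appears in (1). The nonnegative orthant and the cone $T_n$ realize the first two types. For $n=3$ there are no others, since $\mathsf{WW}$ does not occur.

Let $n\ge4$. All points of a Euclidean ball are regular. By Lemma 2 and Propositions 1 and 4, the Lorentz cone therefore realizes the third kind of type with $\Lambda=\emptyset$.

For a nonempty admissible $\Lambda$, apply Lemma 3 to the models $C_\omega$, $\omega\in\Lambda$, and let $K$ be the cone over the resulting set. Then $\Lambda(K,K^*)=\Lambda$ by Lemmas 2 and 4. In particular $K$ is not polyhedral, and by Propositions 1 and 2 its type is $\mathcal S_0\cup\mathcal S_1\cup\{\mathsf{WW}\}\cup\Lambda$.

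For $n=4$ these cones can be chosen semialgebraic. Proposition 4 excludes the type $\mathcal S_0\cup\mathcal S_1$ for semialgebraic cones in every dimension $n\ge4$. ∎

For a fixed $n\ge5$ we have not determined which of the types containing $\mathsf{NN}^0$ are realized by semialgebraic cones.

**Example 1** The choice $\Lambda=\{\mathsf{NN}^0\}$ gives a semialgebraic cone in $\mathbb R^4$ that has property (B) and admits a feasible pair in which neither problem is solvable. This answers the question in [6, Section 6], in the least possible dimension. The choice $\Lambda=\{\mathsf{NN}^+,\mathsf{NW},\mathsf{WN}\}$ gives a semialgebraic cone in $\mathbb R^4$ for which (B) fails, although a feasible pair has no gap as soon as either problem is solvable.

**Example 2** The type with $\Lambda=\{\mathsf{SS}^+\}$ has a simple representative:

$$K:=\{(t,x_1,x_2,x_3):\ t\ge0,\ x_1^2+x_2^2\le t^2,\ x_1^2+x_2^2+x_3^2\le2t^2\}.$$

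Its base is the intersection of a cylinder and a ball. So all nontrivial faces of $K$ and of $K^*$ have dimension at most two. By (6), in any state of $\mathcal S_2$ both feasible sets are polyhedral, and hence only $\mathsf{SS}^+$ is possible.

To see that it occurs, minimize $x_2$ over $K$ subject to $t-x_1=0$ and $t-x_2-x_3-1=0$. The point $(1,1,0,0)$ is feasible, and every feasible point has $x_2=0$. A dual slack has the form

$$(0,0,1,0)+y_1(1,-1,0,0)+y_2(1,0,-1,-1),$$

and is orthogonal to $d:=(1,1,0,1)\in K$. The cone $K^*\cap d^\perp$ is generated by $(1,-1,0,0)$ and $(2,-1,0,-1)$. Thus dual feasibility means $y_2=1$ and $y_1\ge1$. The optimal values of $(P)$ and $(D)$ are $0$ and $-1$.

So polyhedrality of the nontrivial faces of both $K$ and $K^*$ does not imply (B). This implication was proposed in [13, Problem 7] and asserted in [6, Theorem 5]. The argument there relies on [6, Theorem 2], whose proof dualizes the intersection of a radial cone with $\ker A$ as if the radial cone were closed.
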